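# Minimax Rates for Elite Selection in Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Elite-driven support vector machines (EDSVM) shrink the slacks of selected training points toward benchmark values. Without a noise condition, the known excess-risk bound for the method is of order $n^{-1/2}$ at best, even for a perfect benchmark. We determine how far this can be improved when the learner has to select the elite set. The criterion is expected excess hinge risk over a compact convex class of linear classifiers in $\mathbb R^d$, with margins bounded by a constant $M\ge33$. Our lower bounds concern procedures that return a linear classifier.

Given the slacks of the optimal classifier on the support vectors of a reference SVM, a suitably tuned hinge-type EDSVM, constrained to the class, attains the rate $(d/n)^{3/4}$. For $d\ge400$, no better rate is possible from the support vectors of a reasonably accurate reference classifier in the class that is fitted to the sample. More generally, if $m$ exact slacks are read in each of $T$ rounds, with $2d\le m\le n$ and $d\ge400\,T\log(eTm/d)$, the minimax rate is
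$$\frac dn\,\min\Big\{\sqrt{\frac nd},\ \frac nm\Big\}^{2^{-T}}$$
up to a factor $O(T^2\log(eTm/d))$. For fixed $T$ and $m\le d(n/d)^\alpha$ with fixed $\alpha<1/2$, it is sharp up to constants. In that range, $2d$ elite observations per round are as good as $m$, while each additional round improves the exponent. We also determine the effect of benchmark errors of known mean-square size.

## 1 Introduction

The soft-margin support vector machine (SVM) of Cortes and Vapnik (1995) attaches a slack to each training point. When the classes overlap, its worst-case excess risk in dimension $d$ is of order $\sqrt{d/n}$. Vapnik and Vashist (2009) observed that an oracle who supplies the optimal slacks at all training points makes the problem separable, which gives a rate of order $d/n$ up to a logarithm.

Jafari Jozani and Moeinianfar (2026) propose to use benchmark slacks only on an *elite set*, typically the union of the support vectors of a few reference SVMs. Their global bound for the hinge-type estimator C-EDSVM (their Theorem 5.3) contains a term of order $n^{-1/2}$ however good the benchmark is. Their localized bound (their Theorem 5.7) assumes a Bernstein condition, which benefits the ordinary SVM as well. They list adaptive elite selection, for instance by leverage scores, as an open direction. It is therefore natural to ask how much of the oracle's advantage an elite set retains.

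The difficulty is that the learner does not know which observations have positive slack under the optimal classifier. A reference SVM can overlook a fraction $p\approx\sqrt{d/n}$ of the sample on which the optimal slacks are large. Sampling noise on a subpopulation of mass $p$ costs about $\sqrt{pd/n}$, which is $(d/n)^{3/4}$. A second round of selection overlooks less, and so on. We prove that this recursion describes the minimax rate.

*Positioning relative to related work.* The theory of privileged information (Pechyony and Vapnik, 2010; Lopez-Paz et al., 2016; Sharoni and Sabato, 2023; Bokov et al., 2026) supplies auxiliary information at every training point, so no selection problem arises. We know of no earlier published lower bound for elite selection. Rates that depend doubly exponentially on the number of rounds are known for batched bandits (Perchet et al., 2016; Gao et al., 2019) and batched convex optimization (Duchi et al., 2018). There each round brings fresh noisy observations. Here the whole sample is visible from the start and the answers may be noiseless.

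Our upper bounds use the decomposition of a convex loss into a linear part and a nonnegative Bregman remainder, as in Carmon et al. (2023). They also use a quadratic offset in the spirit of Liang et al. (2015), and least-squares recovery from linearly many evaluations (Batson et al., 2009; Chen and Price, 2019; Dolbeault and Chkifa, 2023). The lower bound borrows the idea of revealing one level per round from pointer chasing (Nisan and Wigderson, 1993) and parallel optimization (Nemirovski, 1994). Its new ingredient is a hinge risk whose minimizer follows such a chain while every link is hidden by sampling noise.

*Contributions.* All statements concern expected excess hinge risk over a compact convex class of linear classifiers with margins bounded by $M$. The lower bounds need $M\ge33$ and a linear output. Items (i)–(iv) are for exact benchmark slacks.

(i) C-EDSVM, constrained to the class, attains $(d/n)^{3/4}$ when its elite set contains the support vectors of a reference SVM, regularization is weak, and its guidance weight satisfies $1-\omega\asymp(d/n)^{1/4}$ (Theorem 4.4).

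(ii) With $T$ rounds, $2d$ slacks per round give $(d/n)^{1-2^{-T-1}}$. A budget $m>\sqrt{nd}$ per round gives $(d/n)(n/m)^{2^{-T}}$ (Theorem 4.6).

(iii) If $d\ge400\,T\log(eTm/d)$, no selection rule improves on (ii) by more than a factor $O(T^2\log(eTm/d))$ (Theorem 5.4). For fixed $T$ and $m\le d(n/d)^\alpha$ with fixed $\alpha<1/2$, the gap is a constant. For fixed $T$ and $d$ above a constant, the exponent $1-2^{-T-1}$ is also optimal for elite sets of *any size* taken from the support vectors of a bounded number of reasonably accurate references (Theorem 5.5).

(iv) If $2d\le m\le d(n/d)^\alpha$ with fixed $\alpha<1$, and $d\ge\log^2(n/d)$, then $(1+o(1))\log_2\log(n/d)$ rounds are necessary and sufficient for the oracle rate $d/n$ (Corollary 5.6).

(v) A benchmark with mean squared error at most a known $\Delta\le1$ adds a term of order $\sqrt{d\Delta/n}$, which cannot be improved.

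Section 2 recalls C-EDSVM and Section 3 defines the selection problem. Sections 4 and 5 contain the upper and lower bounds, and Section 6 lists what remains open.

## 2 Background on Elite-Driven Support Vector Machines

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. in $\mathcal X\times\{-1,+1\}$, with $\mathcal X\subset\mathbb R^d$ compact. Put $Z_i=Y_iX_i$, and let $P$ and $P_n$ be the law and the empirical law of the $Z_i$. Throughout, $n\ge2d$ and $\varepsilon=d/n$. The working class is a compact convex set $\Theta\subset\mathbb R^d$ with
$$|\beta^\top x|\le M\qquad(\beta\in\Theta,\ x\in\mathcal X).\tag{1}$$
An intercept can be included as a constant coordinate. The letter $A$ denotes constants that depend only on $M$, and $c$ denotes positive absolute constants. Both may change from line to line.

Write $\xi_\beta(z)=(1-\beta^\top z)_+$ and $\xi_i(\beta)=\xi_\beta(Z_i)$, and let $\xi(\beta)\in\mathbb R^n$ be the slack vector. Fix a minimizer $\beta^\circ$ of $P\xi_\beta$ over $\Theta$, and put $\xi^\circ=\xi(\beta^\circ)$. The population and empirical excess risks are
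$$\mathcal R(\beta)=P(\xi_\beta-\xi_{\beta^\circ}),\qquad \hat{\mathcal R}(\beta)=P_n(\xi_\beta-\xi_{\beta^\circ}).$$
We set $\|b\|_n^2=n^{-1}\sum_ib_i^2$. The support vectors of $\beta$ are the points on or inside its margin, $\mathrm{SV}(\beta)=\{i:\beta^\top Z_i\le1\}$.

Given an elite set $S$ and targets $b_i\in[0,M+1]$, C-EDSVM on $\Theta$ minimizes
$$F(\beta)=\Omega(\beta)+\frac1n\sum_{i=1}^n\xi_i(\beta)+\frac\gamma n\sum_{i\in S}(\xi_i(\beta)-b_i)^2,\qquad \gamma=\frac{1-\omega}{\omega},\quad \Omega(\beta)=\frac{\|\beta\|_2^2}{2Cn\omega}.\tag{2}$$
The case $\gamma=0$ is the ordinary C-SVM. In every fit we take
$$0\le\gamma\le\gamma_0:=\frac1{4(M+1)},\qquad C\text{ so large that }\Omega\le\varepsilon\text{ on }\Theta.\tag{3}$$
The penalty on each slack is then increasing. Hence (2) is the primal of Jafari Jozani and Moeinianfar (2026), divided by $Cn\omega$, with the slack variables eliminated and the constraint $\beta\in\Theta$ added. Leaving an intercept out of $\Omega$ changes nothing below.

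We need one result on least-squares recovery.

**Theorem 2.1 (Dolbeault and Chkifa, 2023, Theorem 1.1).** *Let $V$ be a $k$-dimensional subspace of $L^2$ of a probability space, let $m\ge k$, and put $r=(m+1)/k$. There is a random choice of $m$ points and weights, not depending on $f$, such that for every $f\in L^2$ the weighted least-squares fit $\tilde f\in V$ satisfies*
$$\mathbb E\|f-\tilde f\|^2\le\Big(1+\frac1{r(1-r^{-1/4})^7}\Big)\operatorname{dist}(f,V)^2 .$$

## 3 From Elite Sets to Selection Procedures

A *benchmark* is a vector $\xi^*\in[0,M+1]^n$ that may depend on $P$ and on the sample, but not on the learner's random choices. It has *accuracy* $\Delta\in[0,1]$ if $\mathbb E\|\xi^*-\xi^\circ\|_n^2\le\Delta$. It is *exact* if $\xi^*=\xi^\circ$.

A *$T$-round procedure* knows $\mathcal X$, $\Theta$, $\Delta$ and the entire labelled sample. In each of $T\ge1$ rounds it chooses a set of indices, using everything seen so far and its own randomness, and reads $\xi_i^*$ on that set. It then returns some $\hat\beta\in\mathbb R^d$. We consider two restrictions on the chosen sets.

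*Bounded size.* Each set has at most $m$ elements. The minimax risk is
$$\mathfrak M(m,T,\Delta)=\inf_{\text{procedures}}\ \sup\ \mathbb E\,\mathcal R(\hat\beta),$$
where the supremum is over $\mathcal X,\Theta$ satisfying (1), distributions, minimizers $\beta^\circ$, and benchmarks of accuracy $\Delta$. We compare it with
$$\rho_T(m)=\varepsilon\,\min\{\sqrt{n/d},\ n/m\}^{2^{-T}}.$$
For $m\le\sqrt{nd}$ this equals $\varepsilon^{1-2^{-T-1}}$.

*Support-vector schemes.* In each round the procedure names at most $L$ reference classifiers in $\Theta$ and reads any subset of the union of their support vectors. There is no bound on the size of this subset. The references must be *reasonably accurate*: on every problem, with probability at least $3/4$, all of them have excess risk at most $1/100$. Some such condition is needed, because $\beta=0$ makes every observation a support vector.

**Remark 3.1 (Who selects the elite set).** An elite set formed from reference classifiers fitted to the training sample corresponds to $T=1$. The slack values may come from an expert or from a large independent data set. An elite set chosen by someone who already knows $\xi^\circ$ is outside the model.

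## 4 Generalization Analysis of Elite Selection

### 4.1 An offset inequality

We begin with a one-sided comparison of population and empirical means. Summing over levels avoids a logarithmic factor.

**Lemma 4.1 (Nonnegative classes).** *Let $G_\beta$, $\beta\in\Theta$, take values in $[0,1]$ and satisfy $|G_\beta(z)-G_{\beta'}(z)|\le|(\beta-\beta')^\top z|$. For $\tau\ge0$, with probability at least $1-e^{-\tau}$,*
$$PG_\beta\le8P_nG_\beta+A(d+\tau)/n\qquad\text{for all }\beta\in\Theta.$$

*Proof.* For $j\ge1$ let $t_j=2^{-j}$. In the seminorm $\sup_x|\beta^\top x|$, the set $\Theta$ has a $t_j/4$-net with at most $(1+8M2^j)^d$ points. Put $\tau_j=d\log(1+8M2^j)+j+\tau$.

By the multiplicative Chernoff bound, a fixed event $E$ satisfies $P(E)\le2P_n(E)+8\tau_j/n$ except with probability $e^{-\tau_j}$. Apply this to $\{G_{\beta'}>3t_j/4\}$ for every $j$ and every point $\beta'$ of the $j$th net. The total failure probability is at most $e^{-\tau}$. Otherwise, for all $\beta$ and $j$,
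$$P(G_\beta>t_j)\le2P_n(G_\beta>t_j/2)+8\tau_j/n.$$
For $g\in[0,1]$ we have $g\le\sum_jt_j\mathbf 1\{g>t_j\}$ and $\sum_jt_j\mathbf 1\{g>t_j/2\}\le4g$. Multiply the display by $t_j$ and sum over $j$. ∎

**Lemma 4.2 (Offset inequality).** *For $0<\gamma\le\gamma_0$, the nonnegative random variable*
$$U_\gamma=\sup_{\beta\in\Theta}\Big\{\tfrac1{16}\mathcal R(\beta)-\hat{\mathcal R}(\beta)-\gamma\|\xi(\beta)-\xi^\circ\|_n^2\Big\}$$
*satisfies $\mathbb EU_\gamma\le A\varepsilon/\gamma$.*

*Proof.* **Decomposition.** Apply the minimax theorem to $P[a(z)(1-\beta^\top z)]$, with $\beta\in\Theta$ and $a$ in the weakly compact set $\{0\le a\le1\}\subset L^2(P)$. This gives a function $a$ with
$$\min_{\beta\in\Theta} P[a(z)(1-\beta^\top z)]=P\xi_{\beta^\circ}.$$
Define
$$B_\beta(z)=\xi_\beta(z)-a(z)(1-\beta^\top z)\in[0,M+1],\qquad \ell_\beta(z)=a(z)(\beta^\circ-\beta)^\top z .$$
Then $PB_{\beta^\circ}\le0$, so $B_{\beta^\circ}=0$ almost surely. Consequently
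$$\xi_\beta-\xi_{\beta^\circ}=\ell_\beta+B_\beta,\qquad P\ell_\beta\ge0 .$$

**The linear part.** Let $\tau\ge0$ and $\zeta=(d+\tau)/n$. The functions $z\mapsto a(z)w^\top z$, $w\in\mathbb R^d$, form a space of dimension at most $d$. Give it the norm $\|\ell\|_\zeta=\sqrt{\zeta P\ell^2}+\zeta\|\ell\|_\infty$. By Bernstein's inequality, a fixed $\ell$ satisfies $|(P-P_n)\ell|\le3\|\ell\|_\zeta$ except with probability $2e^{-3(d+\tau)}$. The unit ball has a $1/2$-net with at most $5^d$ points. So with probability at least $1-e^{-\tau}$, for all $\beta$,
$$|(P-P_n)\ell_\beta|\le6\|\ell_\beta\|_\zeta\le\frac\gamma{16}P\ell_\beta^2+\frac{A\zeta}\gamma .$$

**The nonnegative parts.** Apply Lemma 4.1, after rescaling, to $B_\beta$ and to $(\xi_\beta-\xi_{\beta^\circ})^2$. With probability at least $1-2e^{-\tau}$, for all $\beta$ we have $P_nB_\beta\ge\frac18PB_\beta-A\zeta$ and
$$P\ell_\beta^2\le2P(\xi_\beta-\xi_{\beta^\circ})^2+2PB_\beta^2\le16\|\xi(\beta)-\xi^\circ\|_n^2+2(M+1)PB_\beta+A\zeta .$$

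Since $\gamma(M+1)\le1/4$, these bounds combine to give
$$\hat{\mathcal R}(\beta)+\gamma\|\xi(\beta)-\xi^\circ\|_n^2\ \ge\ P\ell_\beta+\tfrac3{32}PB_\beta-\frac{A\zeta}\gamma\ \ge\ \tfrac1{16}\mathcal R(\beta)-\frac{A\zeta}\gamma .$$
Thus $U_\gamma\le A(d+\tau)/(n\gamma)$ with probability at least $1-3e^{-\tau}$. Integrating over $\tau$ finishes the proof. ∎

### 4.2 Support vectors linearize the slacks

A fit identifies a set of its support vectors with the following property. Every competitor with a good objective value has nearly affine slacks on this set and nearly zero slacks elsewhere.

**Lemma 4.3 (Linearization).** *Let $\hat\beta$ minimize (2) under (3). There is a set $I\subseteq\mathrm{SV}(\hat\beta)$, computable from the data of problem (2), such that*
$$H(\beta):=\frac1n\sum_{i=1}^n\big|\xi_i(\beta)-\mathbf 1\{i\in I\}(1-\beta^\top Z_i)\big|$$
*satisfies, for every $\beta\in\Theta$,*
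$$\frac\gamma n\sum_{i\in S}(\xi_i(\beta)-\xi_i(\hat\beta))^2+\frac14H(\beta)\le F(\beta)-F(\hat\beta).\tag{4}$$

*Proof.* Let $g_i=1+2\gamma\mathbf 1\{i\in S\}(\xi_i(\hat\beta)-b_i)$. By (3), $g_i\ge1/2$. The first-order condition provides $a_i\in[0,1]$ with $a_i(1-\hat\beta^\top Z_i)=\xi_i(\hat\beta)$ and
$$\Big(\nabla\Omega(\hat\beta)-\frac1n\sum_ig_ia_iZ_i\Big)^\top(\beta-\hat\beta)\ge0\qquad(\beta\in\Theta).$$
Write $u_i=\beta^\top Z_i$ and $B_i=(1-a_i)(1-u_i)_++a_i(u_i-1)_+$. Then
$$\xi_i(\beta)-\xi_i(\hat\beta)=B_i-a_iZ_i^\top(\beta-\hat\beta).$$
Expanding the squares in (2) around $\xi_i(\hat\beta)$ and using the convexity of $\Omega$, we obtain
$$F(\beta)-F(\hat\beta)\ge\frac1n\sum_ig_iB_i+\frac\gamma n\sum_{i\in S}(\xi_i(\beta)-\xi_i(\hat\beta))^2 .$$
Take $I=\{i:a_i\ge1/2\}$, which lies in $\mathrm{SV}(\hat\beta)$. The $i$th summand of $H(\beta)$ is $(u_i-1)_+$ for $i\in I$ and $(1-u_i)_+$ otherwise. In both cases it is at most $2B_i\le4g_iB_i$. ∎

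Put $\mathcal E_S=n^{-1}\sum_{i\in S}(b_i-\xi_i^\circ)^2$. This is the quantity $(m/n)\mathcal E_m^*$ of Jafari Jozani and Moeinianfar (2026). Taking $\beta=\beta^\circ$ in (4) gives
$$\hat{\mathcal R}(\hat\beta)+\frac\gamma n\sum_{i\in S}(\xi_i(\hat\beta)-\xi_i^\circ)^2+\frac14H(\beta^\circ)\le\gamma\mathcal E_S+\varepsilon.\tag{5}$$

### 4.3 An improved bound for C-EDSVM

**Theorem 4.4 (Support vectors as the elite set).** *Let $\tilde\beta$ be the C-SVM fit on $\Theta$. Let $\hat\beta$ be the C-EDSVM fit on $\Theta$ with targets $\xi_i^*$, elite set $S\supseteq\mathrm{SV}(\tilde\beta)$ and $\gamma>0$. If (1) holds and both fits satisfy (3), then*
$$\mathbb E\,\mathcal R(\hat\beta)\le A\Big\{\gamma\,\mathbb E\,\mathcal E_S+\gamma\sqrt\varepsilon+\frac\varepsilon\gamma\Big\}.$$
*In particular, if $\mathbb E\,\mathcal E_S\le\Delta$, the choice $\gamma=\gamma_0\sqrt{\varepsilon/(\Delta+\sqrt\varepsilon)}$ gives*
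$$\mathbb E\,\mathcal R(\hat\beta)\le A\big(\varepsilon^{3/4}+\sqrt{\varepsilon\Delta}\big).$$

**Statistical interpretation.** The first term is the benchmark bias in the original analysis of C-EDSVM. The other two replace its $n^{-1/2}$ complexity term, and they require no noise condition. The term $\gamma\sqrt\varepsilon$ is the cost of the slack that lies outside the elite set.

*Proof.* Let $\Gamma=\varepsilon-\hat{\mathcal R}(\tilde\beta)$, which is nonnegative by the optimality of $\tilde\beta$. With $\gamma'=\gamma_0\sqrt\varepsilon$, the definition of $U_{\gamma'}$ gives $\Gamma\le\varepsilon+U_{\gamma'}+\gamma'(M+1)^2$. By Lemma 4.2, $\mathbb E\Gamma\le A\sqrt\varepsilon$.

Apply Lemma 4.3 to the reference fit. Its set $I$ lies in $S$, so
$$\frac1n\sum_{i\notin S}\xi_i(\beta)\le4\{\hat{\mathcal R}(\beta)+\Gamma\}\qquad(\beta\in\Theta).$$
Use this at $\beta^\circ$ and at $\hat\beta$. By (5), $\hat{\mathcal R}(\hat\beta)\le\gamma\mathcal E_S+\varepsilon$. Therefore
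$$\frac1n\sum_{i\notin S}(\xi_i(\hat\beta)-\xi_i^\circ)^2\le\frac{M+1}n\sum_{i\notin S}(\xi_i(\hat\beta)+\xi_i^\circ)\le A(\Gamma+\mathcal E_S+\varepsilon).$$
Add $\gamma$ times this inequality to (5) and use the definition of $U_\gamma$:
$$\tfrac1{16}\mathcal R(\hat\beta)\le U_\gamma+\gamma\mathcal E_S+\varepsilon+A\gamma(\Gamma+\mathcal E_S+\varepsilon).$$
Taking expectations proves the theorem. ∎

### 4.4 Adaptive elite selection

We now read only $2d$ slacks at a time and impute the others.

**Lemma 4.5 (One round).** *Suppose the learner holds $b\in[0,M+1]^n$ with $\mathbb E\|b-\xi^\circ\|_n^2\le v$, where $v\ge\varepsilon$ is known. Let $\hat\beta$ minimize (2) with targets $b$, $S=\{1,\dots,n\}$ and $\gamma=\gamma_0\sqrt{\varepsilon/v}$. Then $\mathbb E\,\mathcal R(\hat\beta)\le A\sqrt{\varepsilon v}$.*

*Moreover, by reading a benchmark of accuracy $\Delta$ at no more than $2d$ indices in $\mathrm{SV}(\hat\beta)$, the learner obtains $b'\in[0,M+1]^n$ with*
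$$\mathbb E\|b'-\xi^\circ\|_n^2\le A_1(\sqrt{\varepsilon v}+\Delta),$$
*where $A_1$ depends only on $M$.*

*Proof.* By (5),
$$\tfrac1{16}\mathcal R(\hat\beta)+\tfrac14H(\beta^\circ)\le U_\gamma+\gamma\|b-\xi^\circ\|_n^2+\varepsilon .$$
Hence both $\mathbb E\,\mathcal R(\hat\beta)$ and $\mathbb EH(\beta^\circ)$ are at most $A\sqrt{\varepsilon v}$.

Let $V\subset\mathbb R^n$ consist of the vectors that vanish off $I$ and are affine functions of $Z_i$ on $I$. The learner knows $V$, and $\dim V\le d+1$. Each summand of $H(\beta^\circ)$ is at most $M+1$, so in the norm $\|\cdot\|_n$,
$$\operatorname{dist}(\xi^*,V)^2\le2(M+1)H(\beta^\circ)+2\|\xi^*-\xi^\circ\|_n^2 .$$
Condition on the sample, the benchmark and all earlier choices. Apply Theorem 2.1 with the uniform measure on $I$ and $2d$ points, so that $r\ge3/2$. If $I$ is empty, take the fit to be zero. Off $I$ all elements of $V$ make the same error, so the fit $\tilde b\in V$ satisfies
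$$\mathbb E\|\tilde b-\xi^*\|_n^2\le A\,\mathbb E\operatorname{dist}(\xi^*,V)^2\le A(\sqrt{\varepsilon v}+\Delta).$$
Let $b'$ be $\tilde b$ clipped to $[0,M+1]$, and use the triangle inequality. ∎

**Theorem 4.6 (Upper bound for $T$ rounds).** *For $2d\le m\le n$, $T\ge1$ and $0\le\Delta\le1$,*
$$\mathfrak M(m,T,\Delta)\le A\big\{\rho_T(m)+\sqrt{\varepsilon\Delta}\big\}.$$
*If $n\ge AT^2d$, the bound $A\{\varepsilon^{1-2^{-T-1}}+\sqrt{\varepsilon\Delta}\}$ is attained by a support-vector scheme with $L=1$ that reads at most $2d$ slacks per round.*

*Proof.* Fix a large constant $A_2\ge\max\{4A_1^2,(M+1)^2\}$ depending only on $M$. Say that $b$ has *index* $q\ge1$ if
$$\mathbb E\|b-\xi^\circ\|_n^2\le A_2(\varepsilon q+\Delta).$$
Since $\sqrt{\varepsilon\Delta}\le(\varepsilon+\Delta)/2$,
$$A_1\Big(\sqrt{\varepsilon A_2(\varepsilon q+\Delta)}+\Delta\Big)\le\tfrac32A_1\sqrt{A_2}\,(\varepsilon\sqrt q+\Delta)\le A_2(\varepsilon\sqrt q+\Delta).$$
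So one round of Lemma 4.5 turns index $q$ into index $\sqrt q$. A fit with targets of index $q$ has expected excess risk at most $A(\varepsilon\sqrt q+\sqrt{\varepsilon\Delta})$.

The vector $b=0$ has index $1/\varepsilon$. After $T$ rounds the index is $\varepsilon^{-2^{-T}}$, and a final fit gives $A(\varepsilon^{1-2^{-T-1}}+\sqrt{\varepsilon\Delta})$. Each of the $T$ references has expected excess risk at most $A\sqrt\varepsilon$. By Markov's inequality they are reasonably accurate once $n\ge AT^2d$.

For $m>\sqrt{nd}$ we change the first round. Draw $m$ indices independently and uniformly, read the benchmark there, and let $\|\cdot\|_m$ be the corresponding empirical norm. Let $\bar\beta$ minimize $\|\xi(\beta)-\xi^*\|_m$ over $\Theta$. Then $\|\xi(\bar\beta)-\xi^\circ\|_m\le2\|\xi^*-\xi^\circ\|_m$. Lemma 4.1, applied conditionally with $P_n$ as the population, yields
$$\mathbb E\|\xi(\bar\beta)-\xi^\circ\|_n^2\le32\Delta+Ad/m .$$
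Thus $\xi(\bar\beta)$ has index $n/m$ if $A_2$ is large enough. The remaining $T-1$ rounds and the final fit give $A\{\varepsilon(n/m)^{2^{-T}}+\sqrt{\varepsilon\Delta}\}$. ∎

## 5 Lower Bounds for Elite Selection

In this section $M\ge33$ and $\Theta=[-1,1]^d$. We specify the law of $Z$, let $Y$ be an independent uniform sign, and put $X=YZ$. By Jensen's inequality, adding an intercept to $\hat\beta$ cannot then lower its risk.

We use two elementary facts. First, for a sign $\sigma$ and $0<h\le1/3$, the function $\psi(u)=\sum_{s=\pm1}\frac{1+hs\sigma}2(1-su)_+$ satisfies
$$\psi(u)-\psi(\sigma)\ge h|u-\sigma|\qquad(u\in\mathbb R).\tag{6}$$
Indeed, for $\sigma=1$ its successive slopes are $-(1+h)/2$, $-h$ and $(1-h)/2$. Second, if $\mathbb P\ll\mathbb P'$, the Cauchy–Schwarz inequality gives
$$\mathbb P(E)^2\le\mathbb P'(E)\;\mathbb E'\big(d\mathbb P/d\mathbb P'\big)^2 .\tag{7}$$

### 5.1 Bounds that do not depend on the elite set

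The following bounds come from standard hypercube arguments.

**Proposition 5.1.** *Even if all $n$ benchmark slacks are read, the worst-case expected excess risk is at least $\varepsilon/4$ for exact benchmarks. It is at least $\sqrt{\varepsilon\Delta}/12$ for benchmarks of accuracy $\Delta\le1$.*

*Proof.* Let $\sigma$ be uniform on $\{\pm1\}^d$. First let $Z=\sigma_je_j$ with probability $1/n$ for each $j$, and $Z=0$ otherwise. Then $\beta^\circ=\sigma$, and the exact slacks $\mathbf 1\{Z_i=0\}$ are determined by the sample. Coordinate $j$ is unobserved with probability $(1-1/n)^n\ge1/4$. In that case the conditional expectation of $(1-\sigma_j\hat\beta_j)_+$ is at least $1$. Summing over $j$ gives $\varepsilon/4$, which also covers the case $\Delta<\varepsilon$.

For $\Delta\ge\varepsilon$ put $h=\frac13\sqrt{\varepsilon/\Delta}$. Let $Z=se_j$ with probability $\Delta(1+hs\sigma_j)/(2d)$ for $s=\pm1$, and $Z=0$ otherwise. By (6), $\beta^\circ=\sigma$ and $\mathcal R(\beta)\ge\Delta h\|\beta-\sigma\|_1/d$. The constant benchmark $\xi_i^*=1$ has accuracy $\Delta$.

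If the bias in coordinate $j$ is removed, the event $|\hat\beta_j-\sigma_j|<1$ has probability at most $1/2$. The likelihood ratio has second moment $(1+\Delta h^2/d)^n\le e^{1/9}$. By (7), the true probability of the event is at most $(e^{1/9}/2)^{1/2}<3/4$. Hence $\mathbb E\,\mathcal R(\hat\beta)\ge\Delta h/4$. ∎

The second construction uses an uninformative benchmark. With $\Delta=1$ it shows that benchmarks computed from the training sample alone cannot improve the worst-case rate $\sqrt\varepsilon$.

### 5.2 A chain of gated subpopulations

In the hard distribution, level $0$ determines a codeword. That codeword determines which of many rare subpopulations at level $1$ has positive slack. This subpopulation determines a second codeword, and the pattern continues down to level $T$.

Fix positive integers $k,K,J$ and a number $\eta$ with
$$K\le e^{k/8},\qquad 1+(T+1)kJ\le d,\qquad 0<\eta\le\min\{\varepsilon,1/4\}.\tag{8}$$
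By the Gilbert–Varshamov bound there is a code $\mathcal K\subset\{\pm1\}^k$ with $K$ words at pairwise Hamming distance at least $k/4$. Define
$$p_0=\frac14,\qquad p_1=\min\Big\{\frac{\sqrt{\eta p_0}}{100},\frac1{8K}\Big\},\qquad p_{t+1}=\frac{\sqrt{\eta p_t}}{100}\quad(1\le t\le T).$$
From $t=1$ on, each step replaces $10^4p_t/\eta$ by its square root. Therefore
$$p_{T+1}=10^{-4}\,\eta\,\min\Big\{\frac{50}{\sqrt\eta},\ \frac{1250}{K\eta}\Big\}^{2^{-T}}.\tag{9}$$

We aim for the lower bound $p_{T+1}$. If $p_T<\eta$, then $p_{T+1}<\varepsilon/4$ and Proposition 5.1 already gives it. So in this subsection and the next we assume $p_T\ge\eta$. Then $p_t\ge\eta$ for all $t\le T$, since $p_t<\eta$ would imply $p_{t+1}<\eta$. Put $h_t=\frac13\sqrt{\eta/p_t}$. For $0\le t\le T$,
$$h_t\le\tfrac13,\qquad p_{t+1}\le p_t/100,\qquad p_th_t\ge33\,p_{t+1},\qquad p_th_t^2=\eta/9.\tag{10}$$
In particular $\pi:=1-p_0-K\sum_{t=1}^Tp_t\ge1/2$.

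Split $\beta$ into a scalar $\theta$ and blocks $w_{\nu,t}\in\mathbb R^k$, indexed by a *chain* $\nu\le J$ and a *level* $0\le t\le T$. Any remaining coordinates are unused. The unknown parameter is an array $\sigma$ of codewords $\sigma_{\nu,t}\in\mathcal K$.

The law $P_\sigma$ has the atoms listed below. Each atom $z$ is described by the linear form $\beta^\top z$, and the indices range over $s=\pm1$, $j\le k$, $\nu\le J$ and $\kappa\in\mathcal K$.

| Atom | $\beta^\top z$ | Probability |
|---|---|---|
| anchor | $s\theta$ | $\pi(1+s/3)/2$ |
| level $0$ | $s\,w_{\nu,0,j}$ | $p_0(1+h_0s\sigma_{\nu,0,j})/(2kJ)$ |
| level $t\ge1$, key $\kappa$ | $s\,w_{\nu,t,j}+16(\theta-\kappa^\top w_{\nu,t-1}/k)$ | $p_t\big(1+h_ts\sigma_{\nu,t,j}\mathbf 1\{\kappa=\sigma_{\nu,t-1}\}\big)/(2kJ)$ |

These forms are bounded by $33$ on $\Theta$, so (1) holds.

Let $\beta^\circ$ have $\theta=1$, $w_{\nu,t}=\sigma_{\nu,t}$, and zero in the unused coordinates. At level $t\ge1$ of chain $\nu$, call the key $\sigma_{\nu,t-1}$ *correct*. Any other key satisfies $\kappa^\top\sigma_{\nu,t-1}\le k/2$, so its atoms have margin at least $7$ under $\beta^\circ$. Thus the slack of $\beta^\circ$ at an atom of chain $\nu$ and level $t$ is
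$$\begin{cases}1-s\sigma_{\nu,t,j}&\text{if }t=0\text{ or the key is correct},\\0&\text{otherwise.}\end{cases}\tag{11}$$

**Lemma 5.2 (Growth of the risk).** *Write $\delta_{\nu,t}(\beta)=\|w_{\nu,t}-\sigma_{\nu,t}\|_1/k$. For every $\beta\in\mathbb R^d$,*
$$P_\sigma(\xi_\beta-\xi_{\beta^\circ})\ge\frac18|\theta-1|+\frac{17}J\sum_{\nu=1}^J\sum_{t=0}^Tp_{t+1}\,\delta_{\nu,t}(\beta).$$
*In particular, $\beta^\circ$ minimizes the hinge risk over all of $\mathbb R^d$.*

*Proof.* By (6), the anchor contributes at least $|\theta-1|/6$, and level $0$ of chain $\nu$ contributes at least $p_0h_0\delta_{\nu,0}/J$. By (11), atoms with an incorrect key contribute a nonnegative amount.

For the correct key at level $t$,
$$\big|16(\theta-\sigma_{\nu,t-1}^\top w_{\nu,t-1}/k)\big|\le16(|\theta-1|+\delta_{\nu,t-1}).$$
Since the hinge is $1$-Lipschitz, (6) shows that these atoms contribute at least
$$\frac{p_t}J\big\{h_t\delta_{\nu,t}-16|\theta-1|-16\delta_{\nu,t-1}\big\}.$$
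Sum these contributions. By (10), $p_th_t-16p_{t+1}\ge17p_{t+1}$ and $16\sum_{t=1}^Tp_t\le4/99<1/24$. ∎

### 5.3 One level per round

Draw the codewords $\sigma_{\nu,t}$ independently and uniformly from $\mathcal K$, draw the sample from $P_\sigma$, and run a $T$-round procedure with the exact benchmark. Let $\mathbb P$ be the joint law of $\sigma$, the sample and the procedure's randomness.

A *probe* of chain $\nu$ is a triple $(r,t,\kappa)$, with $t\ge1$, such that in round $r$ the procedure reads some observation of chain $\nu$, level $t$ and key $\kappa$. Let $N_\nu$ be the number of probes of chain $\nu$.

**Lemma 5.3 (Few probes cannot reach the last level).** *Suppose that a positive integer $Q$ and a number $\iota$ satisfy*
$$\frac{n(T+1)\eta}{9J}\le\iota,\qquad K\ge16e^\iota(Q+1),\qquad\frac1J\sum_\nu\mathbb P(N_\nu>Q)\le\frac14 .\tag{12}$$
*Then $\mathbb E\,\mathcal R(\hat\beta)\ge p_{T+1}$.*

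*Proof.* Fix $\nu$ and let $E=\{N_\nu\le Q,\ \delta_{\nu,T}(\hat\beta)<1/4\}$.

**Removing the biases.** Define $\mathbb P'$ like $\mathbb P$, except that the sample is drawn with every $h_t$ set to zero in chain $\nu$. The benchmark slacks are still those of $\beta^\circ$. Under $\mathbb P'$, the codewords of chain $\nu$ are independent of the sample, the other chains and the procedure's randomness. By (10),
$$\mathbb E'\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^2=\Big(1+\frac1J\sum_{t=0}^Tp_th_t^2\Big)^n\le e^\iota .\tag{13}$$

**A censored run.** Under $\mathbb P'$, run the procedure a second time with the same sample and randomness. In round $r$ of this run, every observation of chain $\nu$ at a level $t\ge r$ is answered by $0$. All other answers are truthful. If this produces answers on which the procedure is undefined, extend it in any fixed way.

By (11), the censored answers in rounds $1,\dots,r$ involve the codewords of chain $\nu$ only through $\sigma_{\nu,0},\dots,\sigma_{\nu,r-1}$. Hence the sets chosen in rounds $1,\dots,r$ involve only $\sigma_{\nu,0},\dots,\sigma_{\nu,r-2}$. Likewise, the censored output is independent of $\sigma_{\nu,T}$.

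List the probes of chain $\nu$ in the censored run by round, and in a fixed order within each round. Call $(r,t,\kappa)$ *lucky* if $t\ge r$ and $\kappa=\sigma_{\nu,t-1}$. For $t\ge r$, the event that the $i$th probe equals $(r,t,\kappa)$ is independent of $\sigma_{\nu,t-1}$. So the $i$th probe is lucky with probability at most $1/K$. The probability that any of the first $Q$ probes is lucky is at most $Q/K$.

**Comparing the runs.** Suppose that none of these $Q$ probes is lucky and that the true run has $N_\nu\le Q$. If the two runs agree before round $r$, they choose the same set in round $r$. Their common probes up to this round number at most $Q$, so none is lucky. By (11), every answer that is censored in round $r$ is truly zero. By induction the two runs agree throughout.

Distinct codewords are at $\ell_1$-distance at least $k/2$, so at most one lies at distance less than $k/4$ from a given vector. The censored output therefore has $\delta_{\nu,T}<1/4$ with probability at most $1/K$. This proves $\mathbb P'(E)\le(Q+1)/K$.

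**Conclusion.** By (7), (12) and (13), $\mathbb P(E)\le1/4$. Averaging over $\nu$ and using the last condition in (12) gives
$$\frac1J\sum_\nu\mathbb P\big(\delta_{\nu,T}(\hat\beta)\ge1/4\big)\ge\frac12 .$$
Lemma 5.2 now yields $\mathbb E\,\mathcal R(\hat\beta)\ge\frac{17}8p_{T+1}$. ∎

### 5.4 Minimax rates

**Theorem 5.4 (Lower bound for arbitrary selection rules).** *Let $M\ge33$, $d\le m\le n$, $T\ge1$ and $0\le\Delta\le1$. Put*
$$\Lambda=\log(eTm/d),\qquad\iota=\min\Big\{\Lambda,\ 1+\tfrac12\log\max\{1,\sqrt{nd}/m\}\Big\}\ge1.$$
*If $d\ge400\,T\Lambda$, then*
$$\mathfrak M(m,T,\Delta)\ge c\Big\{\frac{\iota}{T^2\Lambda}\,\rho_T(m)+\sqrt{\varepsilon\Delta}\Big\}.$$

**Statistical interpretation.** The first term is present even when every slack that is read is exact. It is the cost of not knowing where to look, and a measure of mismatch on the elite set does not detect it.

*Proof.* The second term comes from Proposition 5.1. For the first, write $\mu=m/d$ and choose
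$$k=\lceil128\Lambda\rceil,\qquad J=\Big\lfloor\frac d{(T+2)k}\Big\rfloor,\qquad\eta=\frac{\iota\varepsilon}{2T^2k},\qquad Q=\lceil24T^2k\mu\rceil,\qquad K=\lceil16e^\iota(Q+1)\rceil .$$

**Checking (8).** Since $(T+2)k\le387\,T\Lambda\le d$, we have $J\ge1$, $J\ge d/(6Tk)$ and $1+(T+1)kJ\le d$. Also $\eta\le\varepsilon/256$. Finally $K\le417e^\iota T^2k\mu$, so
$$\log K\le8\Lambda+\log k\le k/8 .$$

**Checking (12).** We have $n(T+1)\eta/(9J)\le\frac43T^2k\eta/\varepsilon\le\iota$. The condition on $K$ holds by definition. Since $\sum_\nu N_\nu\le Tm$ and $Q\ge4Tm/J$, at most $J/4$ chains can have $N_\nu>Q$.

**Evaluating (9).** Lemma 5.3, or Proposition 5.1 when $p_T<\eta$, gives $\mathfrak M(m,T,\Delta)\ge p_{T+1}$. Now
$$K\eta\le209\,\iota e^\iota\,\frac mn,\qquad \iota e^\iota\le e^{2\iota-1}\le e\max\{1,\sqrt{nd}/m\}.$$
Hence $1250/(K\eta)\ge\min\{n/m,\sqrt{n/d}\}$. Also $50/\sqrt\eta\ge\sqrt{n/d}$. By (9),
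$$p_{T+1}\ge\frac{10^{-4}\,\iota}{2T^2k}\,\rho_T(m),$$
and $k\le129\Lambda$ completes the proof. ∎

Lemma 5.3 counts keys and not observations. It therefore also applies to elite sets made of support vectors, which may contain a constant fraction of the sample.

**Theorem 5.5 (Lower bound for support-vector schemes).** *Let $M\ge33$, $d\ge400\,T\log(eTL)$ and $n\ge\max\{2,L^2\}\,d$. For every $T$-round support-vector scheme with at most $L$ reasonably accurate references per round, there is a problem with an exact benchmark on which*
$$\mathbb E\,\mathcal R(\hat\beta)\ge\frac{c}{T^2\log(eTL)}\Big(\frac dn\Big)^{1-2^{-T-1}}.$$
*In particular, for $T=1$ and fixed $L$, the rate $(d/n)^{3/4}$ of Theorem 4.4 cannot be improved.*

*Proof.* Use the parameters of the preceding proof with $m=Ld\le\sqrt{nd}$. Only the last condition in (12) needs a new argument.

Let $\beta\in\Theta$ have $\mathcal R(\beta)\le1/100$. By Lemma 5.2, $\theta>7/8$. If an atom of chain $\nu$, level $t\ge1$ and key $\kappa$ has margin at most $1$ under $\beta$, then
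$$\kappa^\top w_{\nu,t-1}/k\ge\theta-1/8>3/4 .$$
This cannot hold for two distinct keys, because
$$(\kappa+\kappa')^\top w_{\nu,t-1}\le\|\kappa+\kappa'\|_1\le3k/2 .$$
So the support vectors of $\beta$ involve at most one key at each level of each chain. With probability at least $3/4$ this holds for all references, and then $N_\nu\le LT^2\le Q$ for every $\nu$. ∎

**Corollary 5.6 (Size versus adaptivity).** *Let $M\ge33$, fix $\alpha\in(0,1)$, and let $2d\le m\le d(n/d)^\alpha$.*

*(a) If $\alpha<1/2$ and $d\ge400\,T\log(eTm/d)$, then, with constants depending only on $M$, $T$ and $\alpha$,*
$$\mathfrak M(m,T,\Delta)\asymp(d/n)^{1-2^{-T-1}}+\sqrt{d\Delta/n}.$$

*(b) Let $n/d\to\infty$ with $d\ge\log^2(n/d)$. For every sufficiently large constant $A_*$, the least $T$ with $\mathfrak M(m,T,0)\le A_*d/n$ is $(1+o(1))\log_2\log(n/d)$.*

*Proof.* Put $\lambda=\log(n/d)$. In (a) we have
$$\Lambda\le(1+\lambda/2)\log(eT),\qquad 1+\tfrac12\log(\sqrt{nd}/m)\ge(\tfrac12-\alpha)(1+\lambda/2).$$
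Thus $\iota/\Lambda\ge(\frac12-\alpha)/\log(eT)$, and Theorems 4.6 and 5.4 match.

In (b), $T=\lceil\log_2\lambda\rceil$ gives $\rho_T(m)\le\sqrt e\,\varepsilon$, so this many rounds suffice by Theorem 4.6. For $T\le\log_2\lambda$ and large $\lambda$, we have $\Lambda\le2\lambda$ and $400\,T\Lambda\le\lambda^2\le d$. Theorem 5.4 then gives
$$\mathfrak M(m,T,0)\ge\frac{c\,\varepsilon}{\lambda\log^2\lambda}\exp\Big\{\frac{1-\alpha}2\,\lambda\,2^{-T}\Big\}.$$
This is at most $A_*\varepsilon$ only if $\lambda2^{-T}=O(\log\lambda)$, that is, $T\ge\log_2\lambda-\log_2\log\lambda-O(1)$. ∎

**Table 1.** Worst-case expected excess hinge risk for exact benchmarks and fixed $M\ge33$, $T$, $L$ and $\alpha<1/2$. The lower bounds in the three middle rows require the dimension and sample-size conditions of Theorems 5.4 and 5.5.

| Slacks read in each round | One round | $T$ rounds | Gap between bounds |
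|---|---|---|---|
| None (classical) | $(d/n)^{1/2}$ | $(d/n)^{1/2}$ | constant |
| Support vectors of $L$ reasonably accurate references | $(d/n)^{3/4}$ | $(d/n)^{1-2^{-T-1}}$ | constant |
| Any $m$, with $2d\le m\le d(n/d)^\alpha$ | $(d/n)^{3/4}$ | $(d/n)^{1-2^{-T-1}}$ | constant |
| Any $m$, with $\max\{2d,\sqrt{nd}\}\le m\le n$ | $d/\sqrt{mn}$ | $(d/n)(n/m)^{2^{-T}}$ | $O(\log(em/d))$ |
| All $n$ | $d/n$ | $d/n$ | constant |

## 6 Discussion and future work

Exact benchmark slacks on the support vectors of a reference SVM move the worst-case exponent from $1/2$ to $3/4$, halfway to the oracle exponent. Constrained C-EDSVM achieves this gain. Under the conditions of Section 5, no other linear estimator obtains more from the same information. Further gains require a much larger elite set or more rounds of selection, and about $\log_2\log(n/d)$ rounds of $2d$ slacks recover the oracle rate.

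Several questions remain open. For fixed $T$, our bounds differ by a logarithmic factor when $m$ is near or above $\sqrt{nd}$. Theorem 5.4 needs the dimension to grow logarithmically with the budget, so it does not cover fixed $d$ with $m\to\infty$. The procedures are tuned with knowledge of $\Delta$. Finally, we treat the hinge risk of bounded linear classifiers in finite dimension, whereas the original EDSVM bounds are dimension-free. The corresponding selection rates for infinite-dimensional kernels, for misclassification risk, and for procedures with nonlinear output are not determined here.
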